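# Counting the Regions of High Similarity: $k$-SAT Functions with $k\ge n/2$

Claude

*Autonomous unpublished manuscript*

### Abstract

Suppose a classifier has been trained on a set $A\subseteq\{0,1\}^n$, and we trust it only on vectors whose Anthony–Hammer similarity to $A$ is at least $k$. How many different regions of trust can arise? They are exactly the solution sets of $k$-SAT formulae, and we estimate their number $S(n,k)$ for $k\ge n/2$.

Throughout this range $\log_2S(n,k)$ is within a constant factor of the VC-dimension of the class. For $0<2k-n=o(\sqrt n)$ it equals $(2+o(1))\binom nk$. With $d=n-k$, it falls short of $2^n$ by $\Theta(2^nd^2/n^2)$ when $d\ge3\log_2n$. For smaller $d$, down to about $\log_2\log_2n$, we find the exponent of the shortfall, which passes through infinitely many transitions. We also show that, when $d/n$ is a small constant, neither Meshulam's upper bound nor Ellis's lower bound for the VC-dimension is asymptotically tight.

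## 1 Introduction

This report concerns the similarity measure of Anthony and Hammer [AH04], whose use in classification was examined by Veal [Vea05].

Think of a vector in $\{0,1\}^n$ as recording which of $n$ symptoms a patient has. A new patient has similarity at least $k$ to our records if each pattern that he shows on $k$ symptoms has been seen before. Veal proved that, for short DNF rules, high similarity guarantees a correct diagnosis however the patients were selected. Each set of records therefore gives a region in which predictions can be trusted. The number $S(n,k)$ of possible regions measures how much there is to learn, and it bounds the number of mistakes a learner need make when nothing is assumed about the data.

Section 2 explains this connection. Throughout, logarithms are to base 2, and
$$d=n-k,\qquad \beta=\binom nd\Big/\sum_{i\le d}\binom ni .$$
For $k\ge n/2$, $\beta$ has order $\max\{n^{-1/2},(2k-n)/n\}$. In section 3 we prove our main result, Theorem 3.6: for an absolute constant $C$ and all $n/2\le k\le n$,
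$$\beta2^n/\mathrm e\;\le\;\log S(n,k)\;\le\;(1+C\beta^{1/5})\,\beta2^n .$$
In section 4 we see that the upper bound is asymptotically attained just above $n/2$. We then estimate $2^n-\log S(n,k)$ for all $k$ from $n/2$ to within a constant of $n-\log(\log n\log\log n)$, which is where [Vea05] locates the typical similarity to a random set.

We now make these notions precise. Write $\Omega=\{0,1\}^n$, and write $\mathbf x|_I$ for the restriction of $\mathbf x$ to $I\subseteq[n]$.

**Definition 1.1** *The* similarity *$s(\mathbf x,A)$ is the largest $s\le n$ such that, whenever $|I|\le s$, some $\mathbf y\in A$ has $\mathbf y|_I=\mathbf x|_I$. We put $s(\mathbf x,\emptyset)=0$. The* extent *$e(A)$ is the maximum of $s(\mathbf x,A)$ over $\mathbf x\notin A$, with $e(\Omega)=0$. For $1\le k\le n$, let $S(n,k)$ be the number of distinct sets*
$$A_k=\{\mathbf x:s(\mathbf x,A)\ge k\}.$$

**Definition 1.2** *A set $X$ is* irredundant *if $s(\mathbf x,X\setminus\{\mathbf x\})<k$ for all $\mathbf x\in X$. The largest size of such a set is $M(n,k)$.*

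In an irredundant set every vector has a witness set of size $k$, in the sense of [KLRS96, CRZ08]. It is known that
$$\beta2^n/\mathrm e\le\beta(1-\beta)^{(1-\beta)/\beta}2^n\le M(n,k)\le\beta2^n. \tag{1}$$
The upper bound is Meshulam's [Mes92]. The lower bound is due to Ellis [Ell11], who raised the problem of closing the gap. Theorems 3.8 and 4.2 improve the two sides.

The number $S(n,k)$ is the number of $k$-SAT functions. Bollobás, Brightwell and Leader [BBL03] showed that $\log S(n,k)\le\sqrt{\pi(k+1)}\binom nk$ for $k\le n/2$. For fixed $k$ the asymptotics are now known [DMZ22, BDLMZ23]. The range $k\ge n/2$ was opened by Bollobás and Brightwell [BB03], who found several kinds of behaviour there. We use none of their estimates and have not compared them with ours range by range. In particular we claim no priority for the simple bound (7).

For small $\beta$, Sauer's lemma and (1) give $\log S(n,k)=O(\beta\log(1/\beta))2^n$. Theorem 3.6 removes the logarithm and obtains the best possible constant, as Kleitman's theorem [Kle69] does for monotone functions.

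## 2 Classification rules and similarity

In this section we relate $S$ and $M$ to classification. The facts needed are standard.

Write $\mathbf x+I$ for $\mathbf x$ with the entries in $I$ flipped, and $\mathbf x+i$ for $\mathbf x+\{i\}$. Write $\mathbf x\triangle\mathbf y$ for the set of indices where $\mathbf x$ and $\mathbf y$ differ. If $|I|=t$, then
$$Q(\mathbf x,I)=\{\mathbf x+J:J\subseteq I\}$$
is the *$t$-cube* through $\mathbf x$ with *directions* $I$. A *$k$-DNF* has any number of terms, each with at most $k$ literals.

**Lemma 2.1** *For $B\subseteq\Omega$ the following are equivalent:*

1. *$B=A_k$ for some $A$;*
2. *$e(B)<k$;*
3. *$B^c$ is a union of $d$-cubes;*
4. *$B$ is the zero set of a $k$-DNF.*

*The VC-dimension of the class of $k$-DNF functions is $M(n,k)$. In particular $M(n,k)\le\log S(n,k)$.*

**Proof of 2.1:** The vectors agreeing with $\mathbf x$ on $k$ given indices form a $d$-cube. So $s(\mathbf x,A)<k$ exactly when $\mathbf x$ lies in a $d$-cube that misses $A$, and the equivalences follow.

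Thus $X$ is irredundant exactly when each $\mathbf x\in X$ lies in a $d$-cube $T_{\mathbf x}$ containing no other member of $X$. Unions of these cubes shatter $X$. Conversely, if $X$ is shattered, then cutting out the singletons provides such cubes. □

Suppose the true concept $c$ is a $k$-DNF, and let $A^-$ be the set of negative examples seen so far. By the lemma, $s(\mathbf x,A^-)\ge k$ implies $c(\mathbf x)=0$. Predicting 0 in exactly this case is Valiant's rule [Val84].

**Proposition 2.2** *Let vectors arrive in an arbitrary order, each label being revealed after it is predicted. The least worst-case number of mistakes for $k$-DNF concepts lies between $M(n,k)$ and $\log S(n,k)$. Valiant's rule can make $\sum_{i\le k}\binom ni$ mistakes.*

**Proof of 2.2:** On a shattered set every prediction can be contradicted. Following the majority of the consistent concepts makes at most $\log S(n,k)$ mistakes [Lit88].

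For the last statement take $c=0$, and present the vectors of weight at most $k$ in order of increasing weight. Each has similarity less than $k$ to its predecessors. □

At $k=n/2$, then, Valiant's rule can err on half of all vectors. By Theorem 3.6 the best rule errs on a fraction of order $n^{-1/2}$.

## 3 Combinatorial results

Assume from now on that $k\ge n/2$. We begin with some facts about the weights
$$w_t=2^t\binom dt\Big/\binom nt .$$

**Lemma 3.1**

*(a) $\sum_{t=0}^dw_t=2/\beta-1$.*

*(b) $w_t\le\mathrm e^{-t(t-1)/(2n)}$, and hence $1/\beta=O(\sqrt n)$.*

*(c) $w_t\ge1/2$ for $t\le1/(2\beta)$.*

**Proof of 3.1:** We have $w_t=2^t\binom{n-t}k/\binom nk$. The sum $\sum_{t\ge1}2^{t-1}\binom{n-t}k$ counts the subsets of $[n]$ with more than $k$ elements, according to their $(k+1)$st largest element $t$. This gives (a).

For $t\le d$ the ratio $w_{t+1}/w_t=2(d-t)/(n-t)$ is decreasing in $t$ and is at most $1-t/n$. This gives (b).

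If $w_u<1/2$, then $w_{t+u}\le w_t/2$ for all $t$, so $2/\beta-1\le2u$. As $u\ge1$, this forces $u>1/(2\beta)$. □

Theorem 3.4 and the upper bound of Theorem 3.6 are trivial when $\beta$ is bounded away from zero. Until the end of the proof of 3.6 we therefore assume that $\beta$ is less than a small absolute constant. Then $n$ is large and $1/\beta\le n^{0.6}$. Also $d\ge n/3$, since $d<n/3$ gives $\beta>1/2$. Put $L=20$.

Our main tool is a *random flag*
$$\Omega=Q_n\supset Q_{n-1}\supset\dots\supset Q_0 .$$
We obtain $Q_{t-1}$ by fixing a uniformly random direction of $Q_t$ to a uniformly random value. Thus $Q_t$ is uniform among the $2^{n-t}\binom nt$ cubes of dimension $t$. Such flags are implicit in Ellis's proof of Meshulam's bound.

**Definition 3.2** *Fix $Y\subseteq\Omega$. A cube $Q$ is* narrow *if $Q\cap Y$ is non-empty and has Hamming diameter at most $L$. Put $\nu_t=\mathbb P(Q_t\text{ is narrow})$. A set $I$ of directions of a cube $T$ is* good *for $T$ if every cube in $T$ with directions $I$ is narrow or misses $Y$.*

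**Lemma 3.3**

*(a) $\sum_t\nu_t\le2L+2$.*

*(b) Let $T$ be a $d$-cube with $|T\cap Y|\le n^3$, and let $t\le n^{0.6}$. Then all but a fraction $1/n$ of the $t$-sets of directions of $T$ are good.*

**Proof of 3.3:** (a) Follow the flag downwards until it first becomes narrow, and choose a point $\mathbf x$ of $Y$ in that cube. Each later step disagrees with $\mathbf x$ with probability $1/2$, independently. After $L+1$ disagreements the cube misses $Y$. The expected wait for this is $2L+2$ steps.

(b) A set that is not good contains $\mathbf x\triangle\mathbf y$ for two points of $T\cap Y$ at distance more than $L$. This has probability at most $n^6(t/d)^{L+1}\le1/n$. □

We now show that Meshulam's bound survives, up to a constant, when each witness set leaves polynomially many vectors undistinguished.

**Theorem 3.4** *If each $\mathbf x\in Y$ lies in a $d$-cube $T_{\mathbf x}$ with $|T_{\mathbf x}\cap Y|\le n^3$, then $|Y|=O(\beta2^n)$.*

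**Proof of 3.4:** Let $r(\mathbf x,I)$ be the greatest distance from $\mathbf x$ to a point of $Y\cap Q(\mathbf x,I)$. Call $\mathbf x\in Y$ the *centre* of $Q(\mathbf x,I)$ if $r(\mathbf x,I)<r(\mathbf y,I)$ for every other point $\mathbf y$ of $Y$ in this cube. A cube has at most one centre.

Suppose that $Q(\mathbf x,I)$ is narrow and that $\mathbf x$ is not its centre. Choose another point $\mathbf y$ of $Y$ in it with $r(\mathbf y,I)\le r(\mathbf x,I)$. Put $J=\mathbf x\triangle\mathbf y$, so that $1\le|J|\le L$. Every point of $Q(\mathbf x,I\setminus J)$ is strictly closer to $\mathbf x$ than to $\mathbf y$. Hence
$$r(\mathbf x,I')<r(\mathbf x,I)\quad\text{for all }I'\subseteq I\setminus J. \tag{2}$$

Let $v_0=\lfloor2^{-L-2}/\beta\rfloor$, which is at least $2L$. Fix $\mathbf x\in Y$ and an integer $v$ with $v_0\le v<2v_0$. Choose a random set $I_0$ of $2^Lv$ directions of $T_{\mathbf x}$. For $i<L$, let $I_{i+1}$ be a random half of $I_i$.

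With probability at least $1/2$ the set $I_0$ is good, and then all the cubes $Q(\mathbf x,I_i)$ are narrow. If $\mathbf x$ is not the centre of $Q(\mathbf x,I_i)$, then $I_{i+1}$ avoids the set $J$ of (2) with conditional probability at least $3^{-L}$, and in that case $r$ drops. Now $r$ starts at $L$ or less, and $\mathbf x$ is the centre when $r=0$. So, with probability at least $c=\frac12 3^{-L^2}$, the point $\mathbf x$ is the centre of a narrow cube $Q(\mathbf x,I_i)$ for some $i\le L$.

For $t\le1/(2\beta)$, let $p_t(\mathbf x)$ be the probability that $\mathbf x$ is the centre of a narrow cube $Q(\mathbf x,I)$, where $I$ is a random $t$-set of directions of $T_{\mathbf x}$. Since centres are unique,
$$\sum_{\mathbf x\in Y}p_t(\mathbf x)\le\nu_t2^{n-t}\binom nt\Big/\binom dt=\frac{2^n\nu_t}{w_t}\le2^{n+1}\nu_t .$$
The numbers $t=2^iv$, with $0\le i\le L$ and $v_0\le v<2v_0$, are distinct and at most $1/(2\beta)$. Summing over them gives $cv_0|Y|\le2^{n+1}(2L+2)$. □

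We count unions of cubes in two stages, as in the work of Kleitman and Pippenger on monotone functions [Kle69, Pip99]. The first stage is a cheap approximate description.

**Lemma 3.5** *There is a collection of $2^{O(2^n\log n/n)}$ pairs $(V,Y)$, with $Y\subseteq V$, such that:*

1. *$V$ is a union of $d$-cubes, and every $d$-cube in $V$ contains at most $n^3$ points of $Y$;*
2. *every union $F$ of $d$-cubes satisfies $V\setminus Y\subseteq F\subseteq V$ for one of the pairs.*

**Proof of 3.5:** Given $F$, start with $Z=\Omega$. While there is a $d$-cube $T$ with
$$|T\cap Z|>n^3\quad\text{and}\quad|(T\cap Z)\setminus F|\le|T\cap Z|/n,$$
record $T$ and remove its points from $Z$. At most $2^n/n^3$ cubes are recorded. At the end, the set $E_1=F^c\setminus Z$ has at most $2^n/n$ points.

Every $d$-cube that still has more than $n^3$ points of $Z$ has more than $n^2$ points of $F^c$. Choose each point of $F^c$ independently with probability $2/n$. The probability of missing one of these cubes is at most $3^n\mathrm e^{-2n}<1/2$. By Markov's inequality there is therefore a set $E_2\subseteq F^c$, of size at most $2^{n+2}/n$, that meets them all.

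Let $V$ be the union of the $d$-cubes missing $E=E_1\cup E_2$, and let $Y=V\cap Z$. The choice of $E_2$ gives the first property. We have $F\subseteq V$ because $E\subseteq F^c$, and $V\setminus Y\subseteq F$ because $V$ misses $E_1$.

The pair is determined by $E$ and the recorded cubes. Writing $h$ for the binary entropy function, there are at most $2^{h(5/n)2^n}(3^n+1)^{2^n/n^3}$ possibilities. □

These two results already give $\log S(n,k)=O(\beta2^n)$. For the sharp constant we use Shearer's inequality [CGFS86]. It says that if each of a set of random variables belongs to at least $m$ members of a list of subsets, then the entropies of those subsets sum to at least $m$ times the joint entropy. The same holds for conditional entropies.

**Theorem 3.6** *There is an absolute constant $C$ such that, for all $n/2\le k\le n$,*
$$\beta2^n/\mathrm e\le M(n,k)\le\log S(n,k)\le(1+C\beta^{1/5})\beta2^n.$$

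**Proof of 3.6:** Only the last inequality is new. By 3.1(b) we have $\log n/n=O(\beta^{6/5})$, so it is enough to count the sets belonging to one pair $(V,Y)$ of Lemma 3.5. Let $F$ be uniform among the unions of $d$-cubes with $V\setminus Y\subseteq F\subseteq V$. We must bound its entropy $H(F)$.

Put $\epsilon=\beta^{1/4}$. Independently of $F$, form $W\subseteq Y$ by taking each point independently with probability $\epsilon$. Let $\Sigma=(W,W\cap F)$. By Theorem 3.4,
$$H(F)\le\epsilon|Y|+H(F\mid\Sigma)\le O(\epsilon\beta2^n)+H(F\mid\Sigma). \tag{3}$$
For a cube $Q$, let $\xi_Q$ be the indicator of $Q\subseteq F$, and let $q(Q)=\mathbb P(Q\subseteq F\mid\Sigma)$.

The set $F$ is determined by the variables $\xi_T$ for the $d$-cubes $T\subseteq V$. If $I$ is good for $T$, then $\xi_T$ is the product of $\xi_Q$ over the narrow cubes $Q\subseteq T$ with directions $I$, because the other such cubes lie in $V\setminus Y\subseteq F$.

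Fix $t\le n^{0.6}$. For each $t$-set $I$, take the variables $\xi_T$ for which $I$ is good. By 3.3(b), each variable is taken at least $(1-1/n)\binom dt$ times. Shearer's inequality and subadditivity give
$$(1-1/n)\binom dtH(F\mid\Sigma)\le\sum_{\text{narrow }t\text{-cubes }Q}H(\xi_Q\mid\Sigma).$$
Take a flag independent of $F$ and $W$, and divide by the number of $t$-cubes:
$$(1-1/n)\,2^{-n}w_t\,H(F\mid\Sigma)\le\mathbb E\big[1_{\{Q_t\text{ narrow}\}}\,h(q(Q_t))\big]. \tag{4}$$
We shall show that, apart from small $t$, the right-hand sides sum to little more than 2.

Call $Q$ *safe* if $q(Q)\ge1-\epsilon$. Call it *live* if it is narrow and $0<q(Q)<1-\epsilon$. The right-hand side of (4) is at most
$$h(\epsilon)\nu_t+\mathbb P(Q_t\text{ is live}).$$

Let $\mu(Q)=\mathbb E(|Q\setminus F|\mid\Sigma)$. If $q(Q)>0$, then $Q\subseteq V$, so $Q\setminus F\subseteq Y$, and $W$ misses $Q\setminus F$. Hence, for every fixed $Q$,
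$$\mathbb E\big[\mu(Q)1_{\{q(Q)>0\}}\big]=\mathbb E\big[|Q\setminus F|1_{\{q(Q)>0\}}\big]\le\max_m m(1-\epsilon)^m\le1/\epsilon. \tag{5}$$

Now let $Q$ be a live $t$-cube, and choose $\mathbf x\in Q\cap Y$. For each direction $i$ of $Q$, let $Q^i$ be the half of $Q$ that disagrees with $\mathbf x$ at $i$. A point of $Q\cap Y$ lies in at most $L$ of these halves, so
$$\sum_i(1-q(Q^i))\le\sum_i\mu(Q^i)\le L\mu(Q).$$
Thus at most $L\mu(Q)/\epsilon$ of the halves $Q^i$ are unsafe. Given $\Sigma$ and $Q_t=Q$, the next cube of the flag is therefore safe with probability at least $\frac12\big(1-L\mu(Q)/(\epsilon t)\big)$. With (5), this gives
$$\mathbb P(Q_t\text{ is live})\le2\,\mathbb P(Q_t\text{ is unsafe and }Q_{t-1}\text{ is safe})+\frac{L\nu_t}{\epsilon^2t}.$$
Subcubes of safe cubes are safe, so the events on the right are disjoint for different $t$.

Sum (4) over $\epsilon^{-3}\le t\le n^{0.6}$. By 3.3(a), the right-hand sides total at most
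$$2+(2L+2)(h(\epsilon)+L\epsilon)=2+O(\beta^{1/5}).$$
By Lemma 3.1, the weights in this range total at least $2/\beta-\epsilon^{-3}-3=(2/\beta)(1-O(\epsilon))$. Hence $H(F\mid\Sigma)\le(1+O(\beta^{1/5}))\beta2^n$, and (3) completes the proof. □

When $d/n$ is small, both $M$ and $\log S$ are close to $2^n$, and we want to know how close. The next construction serves for both. Its recursion is modelled on one used for covering codes in [KSV03].

**Lemma 3.7** *For $1\le j\le m\le n$ there is a set $G\subseteq\Omega$ of density at most $(24m/n)^j$ with the following property. Every $\mathbf x\in\Omega$ lies in an $m$-cube whose points at distance at least $j$ from $\mathbf x$ all belong to $G$.*

**Proof of 3.7:** We use induction on $n$. If $n<6m$, take $G=\Omega$. Otherwise split the indices into blocks of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor\ge n/3$. Let $G_2$ be the set given by induction for the second block.

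In the first block, mark each vector independently with probability $1-\exp(-2j/\binom{n_1}m)$. Let $G_1$ consist of the vectors within distance $m-j$ of a mark. Let $N$ consist of those with no mark at distance exactly $m$. Put
$$G=(G_1\times\{0,1\}^{n_2})\cup(N\times G_2).$$
If the first part of $\mathbf x$ is not in $N$, use the cube between it and a mark at distance $m$. If it is in $N$, use the cube supplied in the second block. In both cases the property holds.

For $i\le m$ we have $\binom{n_1}{i-1}/\binom{n_1}i\le3m/n\le1/2$. The expected density of $G$ is therefore at most
$$4j(3m/n)^j+\mathrm e^{-2j}(72m/n)^j\le(24m/n)^j .$$
□

The lower bound in (1) gives $2^n-M(n,k)=O(2^n(d/n)\log(n/d))$. The logarithm is not needed.

**Theorem 3.8** *For $d\ge1$,*
$$\frac d{n+1}\,2^n\le2^n-M(n,k)\le\frac{24d}n\,2^n .$$

**Proof of 3.8:** With $j=1$ and $m=d$, the complement of the set $G$ in Lemma 3.7 is irredundant. The other inequality follows from (1), since $1-\beta\ge\binom n{d-1}/\binom{n+1}d=d/(n+1)$. □

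## 4 Asymptotic results

In this section $n\to\infty$. We first read off the behaviour of $S(n,k)$ near $k=n/2$.

**Corollary 4.1** *If $0<2k-n=o(\sqrt n)$, then*
$$\log S(n,k)=(2+o(1))\binom nk .$$
*If $\sqrt n\ll2k-n\ll n$, then $\log S(n,k)$ lies between $2/\mathrm e-o(1)$ and $2+o(1)$ times $2^n(2k-n)/n$.*

**Proof of 4.1:** In the first case $\sum_{i\le d}\binom ni=(\frac12-o(1))2^n$, so Theorem 3.6 gives the upper bound. For the lower bound, the $2\binom nk$ vectors of weights $d$ and $k$ form an irredundant set. We use the cube below each vector of weight $d$ and the cube above each vector of weight $k$.

In the second case, comparison with a geometric series gives $\beta\sim2(2k-n)/n$, and Theorem 3.6 applies. □

Theorem 3.8 shows that the lower bound in (1) is not tight when $d/n$ is a small constant. The upper bound is not tight either.

**Theorem 4.2** *If $d/n\to\gamma\in(0,1/2)$, then $\limsup M(n,k)/(\beta2^n)<1$.*

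**Proof of 4.2:** Suppose that, along a subsequence, $X$ is irredundant with $|X|=(1-o(1))\beta2^n$. Let $D_{\mathbf x}$ be the set of directions of $T_{\mathbf x}$.

Bollobás's inequality [Bol65] states that if $P_i\cap R_j=\emptyset$ exactly when $i=j$, then $\sum_i\binom{|P_i|+|R_i|}{|P_i|}^{-1}\le1$. Following [Ell11], fix $\mathbf y$ and apply it to the pairs $(\mathbf x\triangle\mathbf y,[n]\setminus D_{\mathbf x})$ with $\mathbf y\in T_{\mathbf x}$. This gives
$$\Phi(\mathbf y):=\sum_{\mathbf x:\,\mathbf y\in T_{\mathbf x}}\binom{k+|\mathbf x\triangle\mathbf y|}k^{-1}\le1 .$$
The mean of $\Phi$ is $|X|/(\beta2^n)$. So $\Phi=1-o(1)$ uniformly outside an exceptional set of size $o(2^n)$.

For $\mathbf y\notin X$ put
$$N(\mathbf y)=\{i:\mathbf y+i\in X\},\qquad U(\mathbf y)=\{i\in N(\mathbf y):i\in D_{\mathbf y+i}\}.$$
If $\mathbf y\in T_{\mathbf x}$ and $i\in N(\mathbf y)$, then $i\notin D_{\mathbf x}$ unless $\mathbf x=\mathbf y+i$. So $|N(\mathbf y)|\le k+1$ whenever $\Phi(\mathbf y)>0$.

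Among the pairs with $|\mathbf x\triangle\mathbf y|\ge2$, we may delete $N(\mathbf y)$ from each second set and apply Bollobás's inequality again. With $a=|N(\mathbf y)|/(k+2)$, this shows that those pairs contribute at most $(1-a)^2$ to $\Phi(\mathbf y)$. The others contribute $u=|U(\mathbf y)|/(k+1)\le a+o(1)$. Hence
$$1-\Phi(\mathbf y)\ge(a-u)+a(1-a).$$
Every non-exceptional $\mathbf y\notin X$ therefore has $|N(\mathbf y)\setminus U(\mathbf y)|=o(n)$, and has either $|N(\mathbf y)|=o(n)$ or $|U(\mathbf y)|=k-o(n)$. Let $Z$ be the set of points of the second kind. For $\mathbf z\in Z$ and $i\in U(\mathbf z)$,
$$D_{\mathbf z+i}\text{ differs from }[n]\setminus U(\mathbf z)\text{ in }o(n)\text{ elements.} \tag{6}$$

Say that an implication holds *usually* if it fails with probability $o(1)$ for an independent uniform choice of the vector and indices in it. The following hold usually.

(i) If $\mathbf x\in X$ and $i\notin D_{\mathbf x}$, then $\mathbf x+i\in X$.

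(ii) If $\mathbf x\in X$ and $i\in D_{\mathbf x}$, then $\mathbf x+i\in Z$.

(iii) If $\mathbf z\in Z$, then $\mathbf z+l\notin Z$.

The first two follow from the description of $N$ and $U$. For (iii), suppose that $\mathbf z$ and $\mathbf y=\mathbf z+l$ are in $Z$, so that $l\notin U(\mathbf z)$. For $i\in U(\mathbf z)$, (6) usually puts $\mathbf y$ in $T_{\mathbf z+i}$, at distance 2 from $\mathbf z+i$. But a point of $Z$ lies in only $o(n^2)$ cubes in this way, since $(1-a)^2=o(1)$ there.

By (ii), the density of $Z$ is bounded away from zero. For $\mathbf z\in Z$, call a triple $ijl$ from $U(\mathbf z)$ an *edge* if $\mathbf z+i+j+l\in Z$. The edges have two properties.

First, a pair $i,j\in U(\mathbf z)$ usually lies in $d+o(n)$ edges. Indeed $\mathbf z+i+j\in X$ by (i), so this point has $d+o(n)$ neighbours in $Z$ by (i) and (ii). Directions $l\notin U(\mathbf z)$ account for $o(n)$ of them, because for such $l$ we usually have $\mathbf z+i+l\in Z$, and (iii) applies.

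Second, if $ijl$ and $ijm$ are edges, then usually so is $ilm$. Indeed $\mathbf z+i+j$ and $\mathbf z+i+l$ are points of $X$ adjacent to the same point of $Z$. By (i) and (6), their sets of directions almost agree. The first set contains $m$, so usually the second does too, and (ii) applies.

Choose $\mathbf z\in Z$ and $i,i',j,j'\in U(\mathbf z)$ at random. Let $K$ be the set of $l\in U(\mathbf z)$ for which $ijl$ and $i'j'l$ are edges but $ii'l$ is not. With $\theta=\gamma/(1-\gamma)$, the first property gives
$$\mathbb E|K|/k\to\theta^2(1-\theta)>0.$$
By Cauchy–Schwarz, two random indices $l,l'$ both lie in $K$ with probability bounded away from zero. The second property then usually makes $ill'$ and $i'll'$ edges, and hence makes $ii'l$ an edge. This contradicts $l\in K$. □

We turn to the extent of a random set. Define $\Delta$ by
$$\log S(n,k)=(1-\Delta)2^n .$$
Let $A$ be a uniformly random subset of $\Omega$, and let $F=A^c$. By Lemma 2.1,
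$$2^{-\Delta2^n}=\mathbb P(e(A)<k)=\mathbb P(F\text{ is a union of }d\text{-cubes}).$$
Call a $d$-set $D\subseteq[n]$ *$r$-full at $\mathbf x$* if $\mathbf x+I\in F$ for all $I\subseteq D$ with $1\le|I|\le r$. This has probability $2^{-b_r}$, where
$$b_r=\sum_{i=1}^r\binom di,\qquad b_0=0 .$$
We need one lemma for each direction.

**Lemma 4.3** *Let $1\le j\le d\le m\le n$. Let $\pi$ be the probability that no $d$-subset of $[m]$ is $(j-1)$-full at $\mathbf 0$. If $\pi\le1/2$, then $\Delta\le(24m/n)^j+2\pi$.*

**Proof of 4.3:** Take $G$ and the $m$-cubes from Lemma 3.7. Suppose that $G\subseteq F$, and that for every $\mathbf x$ some $d$-set of directions of its cube is $(j-1)$-full at $\mathbf x$. Then every point of $F$ lies in a $d$-cube contained in $F$.

All these events are increasing in $F$, and increasing events are positively correlated [Har60]. So they hold together with probability at least $2^{-|G|}(1-\pi)^{2^n}$. □

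When $m>n$ the bound $\Delta\le(24m/n)^j$ is trivial, so we shall not check that $m\le n$ below.

**Lemma 4.4** *For each $\mathbf x$, let $\mathcal E_{\mathbf x}$ be an event determined by the points at distance between $1$ and $r$ from $\mathbf x$. Suppose that $\mathbb P(\mathcal E_{\mathbf x})\le2^{-\lambda}$ for all $\mathbf x$, where $\lambda\ge16$. Then the probability that at least $2^n/8$ of the events occur is at most $2^{-\lambda2^n/(16n^r)}$.*

**Proof of 4.4:** Finner's inequality [Fin92] concerns non-negative functions $f_i$ of independent variables, each variable being used by at most $v$ of them. It states that $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^v)^{1/v}$.

Take $v=n^r$, and let $f_{\mathbf x}$ equal $2^{\lambda/v}$ on $\mathcal E_{\mathbf x}$ and 1 otherwise. Then $\mathbb E\prod f_{\mathbf x}\le2^{2^n/v}$. Markov's inequality gives the bound $2^{-(\lambda/8-1)2^n/v}$. □

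By Hoeffding's inequality, $\mathbb P(|F|<2^n/4)\le\mathrm e^{-2^n/8}$. If $F$ is a union of $d$-cubes, then at each of its points some $d$-set is $r$-full. So, whenever $\lambda=b_r-\log\binom nd\ge16$,
$$2^{-\Delta2^n}\le2^{-\lambda2^n/(16n^r)}+\mathrm e^{-2^n/8}. \tag{7}$$

**Theorem 4.5** *Uniformly for $3\log n\le d\le n/2$, we have $\Delta=\Theta(d^2/n^2)$.*

**Proof of 4.5:** For the lower bound use (7) with $r=2$, where $\lambda\ge d^2/2-d\log n\ge d^2/6$.

For the upper bound use Lemma 4.3 with $j=2$ and $m=8d$. Here $\pi=\mathbb P(\mathrm{Bin}(8d,1/2)<d)\le\mathrm e^{-9d/4}\le n^{-2}$. □

For smaller $d$, chance alone supplies more of each cube, and the exponent 2 grows.

**Theorem 4.6** *Suppose that $d=n^{o(1)}$ and $2^d\ge2d\log n$. Then $\Delta=n^{-(1+o(1))\phi}$, where*
$$\phi=\max_{1\le j\le d}\;j\Big(1-\frac{b_{j-1}}{d\log n}\Big).$$

**Proof of 4.6:** Note that $d\to\infty$. Let $r$ be least with $b_r\ge d\log n$. Since $d\log n\le2^{d-1}$, we have $r-1\le d/2$. The maximum defining $\phi$ is attained at some $j\le r$, and $1\le\phi\le r$.

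By passing to subsequences, we may assume that $r$ is constant or that $r\to\infty$. In the second case $\phi\sim r$. Indeed, $\binom d{l-1}/\binom dl\le l/(r-1)$ for $l\le r-1$. Hence, for each fixed $\eta\in(0,1)$,
$$b_{\lfloor(1-\eta)r\rfloor}=o(b_{r-1})=o(d\log n).$$
In both cases, then, $j=O(\phi)$.

First we bound $\Delta$ above. Put $m_0=\lceil4d^22^{b_{j-1}/d}\rceil$, and let $N$ count the $d$-subsets of $[m_0]$ that are $(j-1)$-full at $\mathbf 0$.

Two random $d$-subsets have $i$ common elements with probability at most $(d^2/m_0)^i$. In that case they have at most $ib_{j-1}/d$ required points in common. So
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\sum_{i\ge1}4^{-i}=\frac13 ,$$
and Chebyshev's inequality gives $\mathbb P(N=0)\le1/3$.

Take $m=m_0\lceil d\log n\rceil$. Disjoint groups of $m_0$ indices give independent trials, so $\pi\le n^{-d}$ in Lemma 4.3. Since $m=n^{b_{j-1}/(d\log n)+o(1)}$, that lemma gives
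$$\Delta\le n^{-\phi+o(j)}=n^{-(1-o(1))\phi}.$$

Now we bound $\Delta$ below. In (7) we have $\lambda\ge\log d!\ge16$, so $\Delta\ge n^{-r}/2$. This suffices whenever $\phi\sim r$.

After passing to a further subsequence, the remaining case is that $r$ is constant and
$$\frac{b_{r-1}}{d\log n}\to\kappa\in(0,1].$$
Then $\phi\to\phi_0=\max\{r-1,r(1-\kappa)\}$ and $\binom dr=\Theta(d^2\log n)$. Fix $0<\eta<\kappa$, and put $\delta=n^{-\phi_0-\eta}$ and $R=\lceil4d\log n\rceil$.

Build a set $G\subseteq F$, starting from $\emptyset$, by repeatedly adding a $d$-cube of $F$ that has at least $R$ points outside $G$. Stop when there is no such cube, or when $|G|\ge\delta2^n$. At most $N_0=\lceil\delta2^n/R\rceil$ cubes are used. The number of possible outcomes is therefore at most
$$(\mathrm e2^nn^d/N_0)^{N_0}=2^{(1+o(1))N_0d\log n}\le2^{\delta2^n/2}.$$
Fix an outcome $G$. We claim that, with probability at most $2^{-\delta2^n}$, the set $F$ is a union of $d$-cubes, has at least $2^n/4$ points, and produces $G$. This is clear if $|G|\ge\delta2^n$.

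Otherwise every $d$-cube of such an $F$ has fewer than $R$ points outside $G$. Let $G_{\mathbf x}$ be the family of $r$-sets $I$ with $\mathbf x+I\in G$. By Markov's inequality, all but $2^n/8$ points $\mathbf x$ satisfy
$$|G_{\mathbf x}|\le8\delta n^r\le8n^{r\kappa-\eta}.$$
For such an $\mathbf x$, call a $d$-set a *candidate* if fewer than $R$ of its $r$-subsets lie outside $G_{\mathbf x}$.

Choose $\lfloor d/r\rfloor$ disjoint $r$-subsets of a candidate at random. The expected number of them outside $G_{\mathbf x}$ is at most $dR/\binom dr=O(1)$. So each candidate is a union of at most $d/r$ members of $G_{\mathbf x}$ and $O(1)$ further indices. The number of candidates is therefore at most
$$(|G_{\mathbf x}|+1)^{d/r}n^{O(1)}\le n^{(\kappa-\eta/r+o(1))d}.$$

Let $\mathcal E_{\mathbf x}$ be the event that some candidate is $(r-1)$-full at $\mathbf x$. For the remaining points $\mathbf x$, let it be empty. A given candidate is $(r-1)$-full with probability $n^{-(\kappa+o(1))d}$, so $\mathbb P(\mathcal E_{\mathbf x})\le2^{-16}$ for large $n$.

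For the sets $F$ in the claim, at least $2^n/8$ of these events occur. By Lemma 4.4 this has probability at most $2^{-2^n/n^{r-1}}\le2^{-\delta2^n}$, as claimed. Summing over $G$ gives
$$2^{-\Delta2^n}\le2^{-\delta2^n/2}+\mathrm e^{-2^n/8}.$$
Thus $\Delta\ge\delta/3$ for large $n$, and $\eta$ was arbitrary. □

Two remarks are in order. First, the exponent $\phi$ is a staircase with sloping risers.

- It tends to 2 when $\log n\ll d=n^{o(1)}$.
- It tends to $\max\{2,\,3-3c/2\}$ when $d\sim c\log n$.
- It tends to 3 when $\sqrt{\log n}\ll d\ll\log n$.
- It tends to $\max\{3,\,4-2c^2/3\}$ when $d\sim c\sqrt{\log n}$.

There is a further transition at each scale $d=\Theta((\log n)^{1/i})$.

Second, outside the first range of Corollary 4.1 we have found orders of magnitude or exponents, and have not determined the constants in them. In particular a factor $\mathrm e$ remains for $\sqrt n\ll2k-n\ll n$, both for $\log S(n,k)$ and for $M(n,k)$. The proof of Theorem 4.2 gives no bound that is uniform as $\gamma\to1/2$.

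## References

[AH04] M. Anthony and P. L. Hammer. A Boolean measure of similarity. RUTCOR Research Report 27-2004, Rutgers University, 2004.

[BB03] B. Bollobás and G. R. Brightwell. The number of $k$-SAT functions. *Random Structures and Algorithms*, 22(3):227–247, 2003.

[BBL03] B. Bollobás, G. R. Brightwell, and I. Leader. The number of 2-SAT functions. *Israel Journal of Mathematics*, 133:45–60, 2003.

[BDLMZ23] J. Balogh, D. Dong, B. Lidický, N. Mani, and Y. Zhao. Nearly all $k$-SAT functions are unate. In *Proceedings of STOC*, 2023.

[Bol65] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452, 1965.

[CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43:23–37, 1986.

[CRZ08] G. Cohen, H. Randriam, and G. Zémor. Witness sets. In *Coding Theory and Applications*, LNCS 5228. Springer, 2008.

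[DMZ22] D. Dong, N. Mani, and Y. Zhao. Enumerating $k$-SAT functions. In *Proceedings of SODA*, 2022. arXiv:2107.09233.

[Ell11] D. Ellis. Irredundant families of subcubes. *Mathematical Proceedings of the Cambridge Philosophical Society*, 150:257–272, 2011. arXiv:1003.2960.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901, 1992.

[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[Kle69] D. Kleitman. On Dedekind's problem: the number of monotone Boolean functions. *Proceedings of the American Mathematical Society*, 21:677–682, 1969.

[KLRS96] E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory A*, 73:376–380, 1996.

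[KSV03] M. Krivelevich, B. Sudakov, and V. H. Vu. Covering codes with improved density. *IEEE Transactions on Information Theory*, 49:1812–1815, 2003.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[Mes92] R. Meshulam. On families of faces in discrete cubes. *Graphs and Combinatorics*, 8:287–289, 1992.

[Pip99] N. Pippenger. Entropy and enumeration of Boolean functions. *IEEE Transactions on Information Theory*, 45:2096–2100, 1999.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

[Vea05] B. Veal. Properties of a binary similarity measure. CDAM Research Report LSE-CDAM-2005-06, London School of Economics, 2005.
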